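# An Elementary Proof of the Profile Likelihood Expansion

Claude

*Autonomous unpublished manuscript*

Murphy and Van der Vaart (2000) proved that a semiparametric log profile likelihood is asymptotically quadratic. They assumed a smooth, approximately least favorable submodel, consistency and no-bias conditions, and continuous scores and Hessians that form Donsker and Glivenko-Cantelli classes, respectively. We give a simpler proof under these assumptions. It keeps their sandwich inequality, and replaces dominated convergence, envelope functions and $L_2$-equicontinuity by a single $3\varepsilon$ argument. Their two additional conditions, a square-integrable envelope for the scores and $L_1$-boundedness of the Hessians, turn out to be unnecessary.

KEY WORDS: Donsker class, Glivenko-Cantelli class, least favorable submodel, nuisance parameter, semiparametric model.

## 1. INTRODUCTION

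Inference on a parameter $\theta\in\mathbb R^d$ is often carried out by maximizing away a nuisance parameter $\eta$ and treating what is left as a parametric likelihood. Given a random sample $X_1,\ldots,X_n$ from $P_0=P_{\theta_0,\eta_0}$ and a likelihood $\mathrm l(\theta,\eta)(x)$ for one observation, what is left is

$$
\mathrm{pl}_n(\theta)=\sup_\eta\prod_{i=1}^n \mathrm l(\theta,\eta)(X_i). \tag{1.1}
$$

The main theorem of Murphy and Van der Vaart (2000) justifies this practice. Under conditions recalled in Sections 2 and 3, it states that for every random sequence $\tilde\theta_n\xrightarrow{\mathrm P}\theta_0$, with $h_n=\tilde\theta_n-\theta_0$,

$$
\log \mathrm{pl}_n(\tilde\theta_n)-\log \mathrm{pl}_n(\theta_0)
=h_n^T\sum_{i=1}^n\tilde\ell_0(X_i)-\tfrac12 n\,h_n^T\tilde I_0h_n+o_P\bigl((1+\sqrt n\|h_n\|)^2\bigr). \tag{1.2}
$$

Here $\tilde\ell_0$ is the efficient score, which has mean zero, and $\tilde I_0=P_0\tilde\ell_0\tilde\ell_0^T$ is the efficient information.

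Their proof has a deterministic and a probabilistic half. The first traps the left side of (1.2) between log likelihood ratios in two finite-dimensional submodels, a device also found in Murphy and Van der Vaart (1997, 1999). The second shows that estimating the parameters has a negligible effect on the empirical score and Hessian of these submodels. The second half is brief on the page, but it rests on three tools.

- Dominated convergence turns pointwise continuity into continuity in mean, once for the scores and once for the Hessians.
- The asymptotic equicontinuity of a Donsker class for the $L_2$-distance transfers this continuity to the empirical process (Van der Vaart 1998, Lemma 19.24).
- No dominating function for the Hessians is assumed, so a further fact is tacitly needed. The usual one is that an $L_1$-bounded Glivenko-Cantelli class has an integrable envelope (Giné and Zinn 1984; Van der Vaart and Wellner 1996, Problem 2.4.1).

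The proofs of this theorem known to us follow the same plan; see Kosorok (2008, Ch. 19), and the adaptation to growing parametric models by Lee, Stoltenberg and Mykland (2025). Hirose (2011) and Andresen and Spokoiny (2014) analyze profile likelihoods by other methods, under different hypotheses.

In this note we keep the deterministic half and dispense with all three tools. For fixed $n$ an empirical mean is a finite sum, and so inherits continuity from its terms without any integrability condition. A fixed function that it approximates uniformly must then be nearly continuous. The Glivenko-Cantelli hypothesis supplies one such function and the Donsker hypothesis supplies finitely many, which is all that we need. The underlying $3\varepsilon$ argument is the classical proof that uniform limits preserve continuity, and we claim only its use here. Much deeper results on pointwise convergence in Glivenko-Cantelli classes are due to Talagrand (1984, 1987).

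Section 2 describes the submodels, and Section 3 contains the theorem and its proof. Section 4 gives two examples that clarify the hypotheses, and Section 5 is a discussion.

We write $Pf=\int f\,dP$, $\mathbb P_nf=n^{-1}\sum_if(X_i)$ and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. Estimators need not be measurable, and convergence in probability refers to outer probability $\mathrm P^*$. A class $\{f_v:v\in V\}$ of integrable functions is *Glivenko-Cantelli* if $\sup_v|\mathbb P_nf_v-P_0f_v|\xrightarrow{\mathrm P}0$. It is *Donsker* if $v\mapsto\mathbb G_nf_v$ converges weakly in $\ell^\infty(V)$ to a tight Borel limit. A Donsker class is Glivenko-Cantelli, since then $\sup_v|\mathbb G_nf_v|=O_P(1)$. For vectors and matrices these terms apply entrywise. The only fact about weak convergence that we use is the portmanteau inequality: if $Z_n$ converges weakly to $Z$, then $\liminf \mathrm P_*(Z_n\in O)\ge \mathrm P(Z\in O)$ for open sets $O$ (Van der Vaart and Wellner 1996, Theorem 1.3.4).

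## 2. LEAST FAVORABLE SUBMODELS

The setting is that of Murphy and Van der Vaart (2000). The point $\theta_0$ is interior to its parameter set, and the set of nuisance parameters carries an arbitrary topology. To each $\psi=(\theta,\eta)$ is attached a path $t\mapsto\boldsymbol\eta_t(\psi)$ of nuisance parameters, defined for $t$ in a fixed neighborhood of $\theta$, such that

$$
\ell(t,\psi)(x)=\log \mathrm l\bigl(t,\boldsymbol\eta_t(\psi)\bigr)(x)
$$

is twice continuously differentiable in $t$ for every $x$. Its gradient and Hessian in $t$ are $\dot\ell(v)$ and $\ddot\ell(v)$, where $v=(t,\psi)$. Put $v_0=(\theta_0,\theta_0,\eta_0)$. The paths are *approximately least favorable* if

$$
\boldsymbol\eta_\theta(\theta,\eta)=\eta\quad\text{for all }(\theta,\eta), \tag{2.1}
$$

$$
\dot\ell(v_0)=\tilde\ell_0. \tag{2.2}
$$

The original argument also takes $\exp\ell(t,\theta_0,\eta_0)$ to be proportional to the densities $p_t$ of a *smooth* submodel through $P_0$. We read this in the classical sense that $\int p_t=1$ may be differentiated twice under the integral sign at $\theta_0$. Since $\ddot p_t/p_t=\ddot\ell+\dot\ell\dot\ell^T$, it gives the information identity

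$$
J_0:=-P_0\ddot\ell(v_0)=\tilde I_0. \tag{2.3}
$$

This is equation (3.5) of the original paper. It serves only to identify the matrix $J_0$, and we keep it separate from the other conditions. Section 4.2 shows that it does not follow from them, and that differentiability in quadratic mean would serve equally well.

## 3. MAIN RESULT

Let $\hat\eta_\theta$ attain the supremum in (1.1). The consistency and no-bias conditions require that, for every random sequence $\tilde\theta_n\xrightarrow{\mathrm P}\theta_0$,

$$
\hat\eta_{\tilde\theta_n}\xrightarrow{\mathrm P}\eta_0, \tag{3.1}
$$

$$
P_0\dot\ell(\theta_0,\tilde\theta_n,\hat\eta_{\tilde\theta_n})=o_P\bigl(\|\tilde\theta_n-\theta_0\|+n^{-1/2}\bigr). \tag{3.2}
$$

**Theorem 3.1.** *Assume (2.1), (2.2), (3.1) and (3.2). Let $v\mapsto\dot\ell(v)$ and $v\mapsto\ddot\ell(v)$ be continuous at $v_0$, either for $P_0$-almost every $x$ or in $P_0$-measure. Suppose that, for some neighborhood $V$ of $v_0$, the class $\{\dot\ell(v):v\in V\}$ is Donsker and the class $\{\ddot\ell(v):v\in V\}$ is Glivenko-Cantelli. Then (1.2) holds with $J_0$ in place of $\tilde I_0$. In particular, (1.2) holds as written if the submodel is smooth, so that (2.3) is valid.*

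This contains the theorem of Murphy and Van der Vaart, who require in addition a square-integrable envelope for the first class and $L_1(P_0)$-boundedness of the second.

In the following lemma, and in the proof, a process is called continuous at $v_0$ if it is so either almost surely or in probability.

**Lemma 3.2.** *Let $Z$ be a real process on $V$ that is continuous at $v_0$, let $z$ be a fixed function on $V$, and let $\varepsilon>0$. If the event $A=\{\sup_V|Z-z|\le\varepsilon\}$ has positive outer probability, then $|z(v)-z(v_0)|\le3\varepsilon$ for all $v$ in a neighborhood of $v_0$.*

**Proof.** By the triangle inequality it suffices to find, for each $v$ near $v_0$, one outcome in $A$ with $|Z(v)-Z(v_0)|\le\varepsilon$. Under almost sure continuity, take any outcome in $A$ whose path is continuous at $v_0$. Under continuity in probability, such an outcome exists as soon as $\mathrm P\bigl(|Z(v)-Z(v_0)|>\varepsilon\bigr)<\mathrm P^*(A)$. ∎

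**Proof of Theorem 3.1.** Let $\tilde v_n\xrightarrow{\mathrm P}v_0$ be arbitrary, and let $f_v$ be an entry of $\dot\ell(v)$ or $\ddot\ell(v)$. The finite average $Z(v)=\mathbb P_nf_v$ is continuous at $v_0$. For any $\varepsilon>0$ and large $n$, it is uniformly within $\varepsilon$ of $z(v)=P_0f_v$ with positive probability. By the lemma, $v\mapsto P_0f_v$ is continuous at $v_0$. Hence

$$
\mathbb P_n\ddot\ell(\tilde v_n)=P_0\ddot\ell(\tilde v_n)+o_P(1)=-J_0+o_P(1). \tag{3.3}
$$

Now let $f_v$ be an entry of $\dot\ell(v)$. By the preceding paragraph, $Z_n(v)=\mathbb G_nf_v$ is continuous at $v_0$ for each $n$. The limit law of $Z_n$ is tight, so finitely many open $\varepsilon$-balls, each of positive mass, together carry mass greater than $1-\varepsilon$. By the portmanteau inequality, for large $n$ the process $Z_n$ lies in each ball with positive inner probability, and in their union with inner probability greater than $1-\varepsilon$. The first fact and the lemma give a neighborhood $U$ of $v_0$ on which every center stays within $3\varepsilon$ of its value at $v_0$. So whenever $Z_n$ lies in the union and $\tilde v_n\in U$, we have $|Z_n(\tilde v_n)-Z_n(v_0)|\le5\varepsilon$. Since $\varepsilon$ is arbitrary, (2.2) gives

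$$
\mathbb G_n\dot\ell(\tilde v_n)=\mathbb G_n\tilde\ell_0+o_P(1). \tag{3.4}
$$

It remains to apply the sandwich of Murphy and Van der Vaart. Put $\psi_0=(\theta_0,\hat\eta_{\theta_0})$ and $\psi_1=(\tilde\theta_n,\hat\eta_{\tilde\theta_n})$. Both tend to $(\theta_0,\eta_0)$ by (3.1), so all points below lie in $V$ with inner probability tending to one. Each curve $t\mapsto n\mathbb P_n\ell(t,\psi_j)$ lies below $\log\mathrm{pl}_n$. By (2.1) it touches $\log\mathrm{pl}_n$ at $\theta_0$ if $j=0$, and at $\tilde\theta_n$ if $j=1$. Therefore

$$
D_0\le\log\mathrm{pl}_n(\tilde\theta_n)-\log\mathrm{pl}_n(\theta_0)\le D_1,
\qquad D_j=n\mathbb P_n\bigl(\ell(\tilde\theta_n,\psi_j)-\ell(\theta_0,\psi_j)\bigr).
$$

By Taylor's theorem, for some $t_j$ on the segment from $\theta_0$ to $\tilde\theta_n$,

$$
D_j=\sqrt n\,h_n^T\mathbb G_n\dot\ell(\theta_0,\psi_j)+n\,h_n^TP_0\dot\ell(\theta_0,\psi_j)+\tfrac12n\,h_n^T\mathbb P_n\ddot\ell(t_j,\psi_j)h_n .
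$$

Apply (3.4), (3.2) and (3.3) to the three terms in turn, using (3.2) with the constant sequence $\theta_0$ when $j=0$. Since $P_0\tilde\ell_0=0$, for both values of $j$ we obtain

$$
D_j=h_n^T\sum_{i=1}^n\tilde\ell_0(X_i)-\tfrac12n\,h_n^TJ_0h_n+o_P\bigl(\sqrt n\|h_n\|+n\|h_n\|^2\bigr). \tag{3.5}
$$

Anything between $D_0$ and $D_1$ has the same expansion. ∎

## 4. EXAMPLES

The theorem applies to every model covered by the original one. The two examples below concern the hypotheses and are not needed for the proof.

### 4.1. Continuity of the Mean

Let $P_0$ be uniform on $(0,1)$, and put $f_0=0$ and $f_v=v^{-1}1_{(0,v]}$ for $0<v\le1$. This class is bounded in $L_1(P_0)$, and $v\mapsto f_v(x)$ is continuous at $0$ for every $x$. Yet $P_0f_v=1$ for $v>0$, while $P_0f_0=0$. Thus continuity and an $L_1$-bound alone do not allow passage to the limit in $P_0\ddot\ell(v)$, and any proof of (3.3) along these lines must draw on the Glivenko-Cantelli property. Lemma 3.2 does so directly, without first producing an envelope.

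### 4.2. The Information Identity

Consider the $N(\theta,1)$ model with $\theta_0=0$ and no nuisance parameter, and use the criterion $\log\mathrm l(\theta)(x)=\theta x-\theta^2$. Its derivative at $0$ is the efficient score $x$. Conditions (2.1), (2.2), (3.1) and (3.2) hold, as do all the continuity, empirical process and integrability conditions of the original theorem. But $J_0=2$ and $\tilde I_0=1$, so (1.2) fails at $\tilde\theta_n=n^{-1/2}$. The link to a smooth submodel is therefore a necessary part of the setting, both in the original paper and here.

Under the conditions of Theorem 3.1, smoothness may also be read as differentiability of $t\mapsto p_t$ in quadratic mean at $\theta_0$. The score in this sense agrees almost everywhere with the pointwise derivative $\tilde\ell_0$. Local asymptotic normality (Van der Vaart 1998, Theorem 7.2) then states that, for each $u\in\mathbb R^d$,

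$$
\sum_{i=1}^n\log\frac{p_{\theta_0+u/\sqrt n}}{p_{\theta_0}}(X_i)=u^T\mathbb G_n\tilde\ell_0-\tfrac12u^T\tilde I_0u+o_P(1).
$$

The calculation leading to (3.5), with $(\theta_0,\eta_0)$ for $\psi_j$ and $h_n=u/\sqrt n$, gives the same expansion with $J_0$. Both matrices are symmetric, so (2.3) follows.

## 5. DISCUSSION

The simplification lies in (3.3) and (3.4), which now come from one lemma and the definitions of the two classes. No limit is taken under an integral sign, no envelope is constructed, and no distance between functions in the classes is introduced. The sandwich is unchanged. So is the work of verifying the no-bias condition in a particular model.

The proof uses neither the Gaussian form of the limit of $\mathbb G_n$ nor the independence of the observations. The expansion with $J_0$ therefore also holds for the criterion (1.1) based on dependent observations with common marginal law $P_0$, provided that the hypotheses of Theorem 3.1, including the two uniform limit properties, hold for that sequence.

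## REFERENCES

[1] Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electronic Journal of Statistics* **8**, 3077–3125.

[2] Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Annals of Probability* **12**, 929–989.

[3] Hirose, Y. (2011). Efficiency of profile likelihood in semi-parametric models. *Annals of the Institute of Statistical Mathematics* **63**, 1247–1275.

[4] Kosorok, M.R. (2008). *Introduction to Empirical Processes and Semiparametric Inference*. Springer, New York.

[5] Lee, A., Stoltenberg, E.A. and Mykland, P.A. (2025). Semiparametrics via parametrics and contiguity. arXiv:2501.09483.

[6] Murphy, S.A. and Van der Vaart, A.W. (1997). Semiparametric likelihood ratio inference. *Annals of Statistics* **25**, 1471–1509.

[7] Murphy, S.A. and Van der Vaart, A.W. (1999). Observed information in semi-parametric models. *Bernoulli* **5**, 381–412.

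[8] Murphy, S.A. and Van der Vaart, A.W. (2000). On profile likelihood. *Journal of the American Statistical Association* **95**, 449–465. (Our references are to the manuscript version, in which the main result is Theorem 3.1.)

[9] Talagrand, M. (1984). Pettis integral and measure theory. *Memoirs of the American Mathematical Society* **51**, no. 307.

[10] Talagrand, M. (1987). The Glivenko-Cantelli problem. *Annals of Probability* **15**, 837–870.

[11] Van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

[12] Van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
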